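# A Short Proof of the Fast Gradient Iteration Bounds for Input-Constrained MPC

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Richter, Jones and Morari bounded *a priori* the number of fast gradient iterations needed to solve an input-constrained linear quadratic model predictive control (MPC) problem to a given accuracy. Their cold- and warm-start bounds rest on Nesterov's convergence theorem for minimizing a globally smooth, strongly convex function over a closed convex set. This paper proves that theorem and both bounds from first principles, with unchanged constants. The Lyapunov function used is a known one. The simplification lies in the proof of its decrease, which takes one linear identity, the Cauchy–Schwarz inequality and one comparison of the projected gradient step with a feasible point.**

## I. Introduction

This paper is concerned with the run-time certification of MPC for linear systems with quadratic costs and polytopic input constraints. Such a controller solves a quadratic program in every sampling interval, so the number of iterations has to be known in advance. For the fast gradient method, explicit bounds were given by [1, Propositions 2 and 3] and developed further in [2]. They are deduced from a convergence theorem, [1, Theorem 1], which is quoted from [3, §2.2] and contains most of the difficulty. Its proof in [3] constructs an estimate sequence, propagates three parameters of that sequence, and then eliminates them to arrive at the implemented scheme.

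Shorter proofs use a Lyapunov function. Without strong convexity this approach goes back to [4], with extensions to constraints in [5] and [6]. The strongly convex, constrained case with time-varying momentum, which cold-starting requires, is treated in [7, Appendix B], [8], [9, Ch. 2] and [10, Ch. 4]. For constant momentum see also [11, Theorem 10.42], [12] and, in the absence of constraints, [13]. Most of the effort in these proofs goes into rearranging inner products and squared norms.

In this paper we show that this rearrangement can be avoided. With the origin placed at the optimizer, the two update rules of the method combine into one linear identity. Applying the Cauchy–Schwarz inequality to it produces a constant that is exactly the right-hand side of the method's parameter recursion. The decrease of the Lyapunov function then follows in three lines, for every admissible initial parameter. No result of [1] or of the other references is needed.

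The ingredients have earlier sources. The Lyapunov function is that of [7]–[10]. Comparing the step with a single convex combination is a device of [6], also used in [7]. The Cauchy–Schwarz step is a form of the convexity argument for the squared norm in [14] and [9], and the final scalar estimate is that of [3, Lemma 2.2.4]. The contribution is the shorter argument obtained by combining them, which Section III-D compares with the closest proofs, [7] and [9].

## II. MPC Problem Formulation

Let $\mathbb U\subset\mathbb R^m$ be a polytope with the origin in its interior, and let $P\ge0$, $Q\ge0$, $R>0$. For a state $x$ and an input sequence $U=(u_0,\dots,u_{N-1})$ define

$$J_N(U;x)=\tfrac12x_N^TPx_N+\tfrac12\sum_{k=0}^{N-1}\left(x_k^TQx_k+u_k^TRu_k\right),$$

where $x_0=x$ and $x_{k+1}=Ax_k+Bu_k$. The MPC problem is

$$J_N^*(x)=\min_{U\in\mathbb U^N}J_N(U;x), \tag{1}$$

and its optimizer is denoted by $U^*$.

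*Definition 1 ($\varepsilon$-Solution):* For $\varepsilon>0$, a sequence $U\in\mathbb U^N$ is an $\varepsilon$-solution if $J_N(U;x)-J_N^*(x)\le\varepsilon$.

The cost is quadratic in $U$. Its Hessian $\mathscr T$ does not depend on $x$, and it is positive definite because $R>0$ and the state terms are convex. We set

$$L=\lambda_{\max}(\mathscr T),\qquad \mu=\lambda_{\min}(\mathscr T). \tag{2}$$

The scheme of [1] requires $\mu<L$, which we assume throughout. If $\mu=L$, one projected gradient step solves (1) exactly.

## III. The Fast Gradient Method for Convex Optimization

Let $\mathbb C\subseteq\mathbb R^p$ be nonempty, closed and convex. Let $f:\mathbb R^p\to\mathbb R$ be differentiable, with linearization $\ell_y(z)=f(y)+\nabla f(y)^T(z-y)$. We assume that for some $0<\mu<L$

$$\frac\mu2\|z-y\|^2\le f(z)-\ell_y(z)\le\frac L2\|z-y\|^2,\qquad\forall z\in\mathbb C,\ y\in\mathbb R^p. \tag{3}$$

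These are the usual bounds for a strongly convex function with Lipschitz continuous gradient. They imply that $f$ has a unique minimizer $z^*$ over $\mathbb C$, and we write $f^*=f(z^*)$.

*Remark 1:* In [1] the bounds are worded for $y\in\mathbb C$, but the method also evaluates gradients outside $\mathbb C$. We therefore let $y$ range over $\mathbb R^p$, as in [3]. This is no restriction for problem (1), and Section V shows that the convergence theorem fails if the bounds hold only on $\mathbb C$.

### A. The Projected Gradient Step

We need one standard fact.

*Lemma 1:* Let $\psi$ be differentiable, let $\bar z$ minimize $\psi$ over $\mathbb C$, and suppose that $\psi(w)\ge\psi(\bar z)+\nabla\psi(\bar z)^T(w-\bar z)+\frac c2\|w-\bar z\|^2$ for all $w\in\mathbb C$. Then

$$\psi(\bar z)+\frac c2\|\bar z-w\|^2\le\psi(w),\qquad\forall w\in\mathbb C.$$

*Proof:* The term $\nabla\psi(\bar z)^T(w-\bar z)$ is a derivative at a minimizer in a feasible direction, so it is nonnegative. ■

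Let $z_{\mathbb C}(y)$ be the Euclidean projection of $y-\nabla f(y)/L$ onto $\mathbb C$. Equivalently, it minimizes $\psi(w)=\ell_y(w)+\frac L2\|w-y\|^2$ over $\mathbb C$. Since $f\le\psi$ on $\mathbb C$ by (3), Lemma 1 with $c=L$ gives

$$f(z_{\mathbb C}(y))+\frac L2\|z_{\mathbb C}(y)-w\|^2\le\ell_y(w)+\frac L2\|y-w\|^2,\qquad\forall w\in\mathbb C. \tag{4}$$

### B. The Fast Gradient Scheme

The method analyzed in [1] is the following.

**Algorithm 1** (Fast gradient method [3])

**Require:** $y_0=z_0\in\mathbb C$ and $\sqrt{\mu/L}\le\alpha_0<1$. For $i=0,1,\dots$

1. $z_{i+1}=z_{\mathbb C}(y_i)$
2. Find $\alpha_{i+1}\in(0,1)$ with $\alpha_{i+1}^2=(1-\alpha_{i+1})\alpha_i^2+\frac\mu L\alpha_{i+1}$
3. $y_{i+1}=z_{i+1}+\dfrac{\alpha_i(1-\alpha_i)}{\alpha_i^2+\alpha_{i+1}}\,(z_{i+1}-z_i)$

The quadratic equation in line 2 has exactly one root in $(0,1)$, since its left side is smaller than its right side at $0$ and larger at $1$.

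### C. Convergence Result

*Theorem 1 (Nesterov [3]):* Assume (3) and let $\gamma_0=\alpha_0(\alpha_0L-\mu)/(1-\alpha_0)$. For all $i\ge0$ the iterates of Algorithm 1 satisfy

$$f(z_i)-f^*\le\min\left\{\left(1-\sqrt{\frac\mu L}\right)^i,\ \frac{4L}{\left(2\sqrt L+i\sqrt{\gamma_0}\right)^2}\right\}\Delta, \tag{5}$$

where $\Delta=f(z_0)-f^*+\frac{\gamma_0}2\|z_0-z^*\|^2$.

*Proof:* Replacing $f$ by $(f(z^*+\cdot)-f^*)/L$ and $\mathbb C$ by $\mathbb C-z^*$ translates the iterates and divides both sides of (5) by $L$. So we may assume $z^*=0$, $f^*=0$ and $L=1$.

Note that $\gamma_0>0$, and put $\alpha_{-1}=\sqrt{\gamma_0}$ and $z_{-1}=z_0$. The equations in lines 2 and 3 then hold for $i=-1$ too. Define

$$s_i=z_i-(1-\alpha_{i-1})z_{i-1},\qquad V_i=f(z_i)+\tfrac12\|s_i\|^2,$$

so that $V_0=\Delta$.

*1) Decrease of $V_i$:* Fix $i\ge0$, drop the index from $z_i,y_i,s_i,\alpha_i$, and write $a=\alpha_{i-1}$ and $\theta=1-\alpha$. Lines 2 and 3 read

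$$\alpha^2=\theta a^2+\mu\alpha,\qquad (a^2+\alpha)(y-z)=a(s-az). \tag{6}$$

The second equation says $as=a^2y+\alpha(y-z)$. Together with the first it gives

$$\theta as+\mu\alpha y=\alpha^2y+\theta\alpha(y-z)=\alpha(y-\theta z). \tag{7}$$

By the Cauchy–Schwarz inequality, the squared norm of the left side is at most $(\theta a^2+\mu\alpha)(\theta\|s\|^2+\mu\alpha\|y\|^2)$. The first factor is $\alpha^2$, hence

$$\|y-\theta z\|^2\le\theta\|s\|^2+\mu\alpha\|y\|^2. \tag{8}$$

The point $w=\theta z=\theta z+\alpha z^*$ is feasible, and $z_{i+1}-w=s_{i+1}$. Therefore

$$\begin{aligned}
V_{i+1}&\le\ell_y(\theta z)+\tfrac12\|y-\theta z\|^2\\
&\le\theta\left[\ell_y(z)+\tfrac12\|s\|^2\right]+\alpha\left[\ell_y(0)+\tfrac\mu2\|y\|^2\right]\\
&\le\theta V_i+\alpha f(0)=(1-\alpha_i)V_i.
\end{aligned} \tag{9}$$

The first line is (4), the second uses (8) and the fact that $\ell_y$ is affine, and the third uses the lower bound in (3). Thus $f(z_i)\le V_i\le\lambda_i\Delta$, where $\lambda_i=\prod_{j=0}^{i-1}(1-\alpha_j)$ and $\lambda_0=1$.

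*2) Size of $\lambda_i$:* By (6), $\alpha_i^2$ is a convex combination of $\alpha_{i-1}^2$ and $\mu$. As $\alpha_0^2\ge\mu$, we get $\alpha_i^2\ge\mu$ for all $i\ge0$, so $\lambda_i\le(1-\sqrt\mu)^i$.

Also by (6), $\alpha_i^2\ge(1-\alpha_i)\alpha_{i-1}^2\ge\dots\ge\lambda_{i+1}\gamma_0$. Hence

$$\frac1{\sqrt{\lambda_{i+1}}}-\frac1{\sqrt{\lambda_i}}=\frac{1-\sqrt{1-\alpha_i}}{\sqrt{\lambda_{i+1}}}\ge\frac{\alpha_i}{2\sqrt{\lambda_{i+1}}}\ge\frac{\sqrt{\gamma_0}}2.$$

Summing gives $\lambda_i\le4/(2+i\sqrt{\gamma_0})^2$, and (5) follows. ■

*Remark 2:* In [1, Theorem 1] the factor $\Delta$ is written as $\phi_0(z^*)-f^*$, where $\phi_0$ is a quadratic with Hessian $\gamma_0I$. In the initialization of [3], and in both initializations of [1], the point $z_0$ minimizes $\phi_0$ over $\mathbb C$ and $f(z_0)\le\phi_0(z_0)$. For every such $\phi_0$, Lemma 1 gives $\Delta\le\phi_0(z^*)-f^*$, so (5) implies that form of the theorem.

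### D. Comparison with Earlier Proofs

Compared with [1] and [3], the proof needs no estimate functions, no recursions for their parameters and no gradient mapping. Compared with the Lyapunov proofs [7]–[10], it uses the same properties of $f$ and saves the following steps.

1. *A second form of the algorithm.* The proofs in [8] and [10] work with a scheme that updates a third sequence $v_i$, which has to be related to the momentum form. Here lines 2 and 3 are used as they stand. The vector $s_i$ corresponds to $\alpha_{i-1}(v_i-z^*)$, but it is simply the difference that (4) produces.

2. *Rebuilding squares.* In [8]–[10] the step is compared with $z_i$ and with $z^*$ separately, and squared norms are reassembled from a weighted sum of inner products. Here (4) is applied once, and its left side is already $V_{i+1}$.

3. *Merging strong convexity terms.* The proof in [7] also uses one comparison point, but bounds $\ell_y$ by $f$ first. Strong convexity then enters twice, in that bound and along the segment from $z_i$ to $z^*$, and the resulting terms are merged by completing a square. In (9) the linearization is kept until the last line. Only one term in $\mu$ appears, and it is the one supplied by (8).

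As a result, no squared norm is expanded or completed in (6)–(9).

*Remark 3:* These savings do not come from treating projections rather than general proximal steps. For an objective $f+h$ with $h$ closed, proper and convex, replace $f$ by $f+h$ and $\ell_y$ by $\ell_y+h$. Inequality (4) holds for the proximal step, and the second line of (9) needs only convexity of $\ell_y+h$.

## IV. Iteration Bounds in MPC

We now take $f=J_N(\cdot\,;x)$ and $\mathbb C=\mathbb U^N$, and denote the iterates by $U_i$. Since $f(z)-\ell_y(z)=\frac12(z-y)^T\mathscr T(z-y)$, assumption (3) holds for every state with the constants (2). It remains to bound $\Delta$.

### A. Cold-Starting

A cold start takes one projected gradient step from a fixed sequence and uses $\gamma_0=L$. This corresponds to the root $\alpha_0\in(0,1)$ of $\alpha_0^2=(1-\alpha_0)+\alpha_0\mu/L$, which is admissible because the right side is at least $\mu/L$.

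*Proposition 1 ([1, Proposition 2]):* Let $U_c\in\mathbb U^N$ and $d^2=\max_{U\in\mathbb U^N}\|U-U_c\|^2$. Start Algorithm 1 from $U_0=z_{\mathbb C}(U_c)$ with $\gamma_0=L$. For every state $x$, each iterate $U_i$ with $i\ge I_{\max}$ is an $\varepsilon$-solution of (1), where

$$I_{\max}=\min\left\{\left\lceil\frac{\ln2\varepsilon-\ln Ld^2}{\ln\left(1-\sqrt{\mu/L}\right)}\right\rceil,\ \left\lceil\sqrt{\frac{2Ld^2}\varepsilon}-2\right\rceil\right\}.$$

*Proof:* Inequality (4) with $y=U_c$ and $w=U^*$, together with $\ell_{U_c}(U^*)\le f^*$, gives

$$\Delta\le\frac L2\|U_c-U^*\|^2\le\frac{Ld^2}2.$$

By (5), the residual of $U_i$ is at most $\min\{(1-\sqrt{\mu/L})^i,\ 4/(i+2)^2\}\,Ld^2/2$. Requiring either expression to be at most $\varepsilon$ and solving for $i$ yields the two entries of $I_{\max}$. ■

### B. Warm-Starting

A warm start begins directly at a feasible sequence $U_w$ and uses $\alpha_0=\sqrt{\mu/L}$, that is, $\gamma_0=\mu$. In [1], $U_w$ is the previous $\varepsilon$-solution, shifted by one step and completed by an input from $\mathbb U$. Only its feasibility matters for the proof.

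*Proposition 2 ([1, Proposition 3]):* Let $\mathbb X$ be a set of states. Let $\delta>0$ satisfy $J_N(U_w;x)-J_N^*(x)\le\delta$ for all $x\in\mathbb X$ and all warm-starting sequences $U_w\in\mathbb U^N$ that can occur at $x$. Start Algorithm 1 from $U_0=U_w$ with $\gamma_0=\mu$. For every $x\in\mathbb X$, each iterate $U_i$ with $i\ge I_{\max}$ is an $\varepsilon$-solution of (1), where

$$I_{\max}=\min\left\{\left\lceil\frac{\ln\varepsilon-\ln2\delta}{\ln\left(1-\sqrt{\mu/L}\right)}\right\rceil,\ \left\lceil\frac1{\sqrt\mu}\left(\sqrt{\frac{8\delta L}\varepsilon}-2\sqrt L\right)\right\rceil\right\}.$$

*Proof:* Lemma 1 with $\psi=f$ and $c=\mu$ gives $\frac\mu2\|U_w-U^*\|^2\le f(U_w)-f^*\le\delta$. Hence $\Delta\le2\delta$. Inserting this and $\gamma_0=\mu$ into (5) and solving for $i$ yields the two entries of $I_{\max}$. ■

The bound of [1] is obtained by taking $\delta$ to be the worst-case initial residual. If that residual is zero, $U_w$ is already optimal.

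## V. Illustrative Example

Take two states and two inputs with $N=1$, $A=\frac12I$, $B=P=I$, $Q=\frac34I$, $R=\operatorname{diag}(1,7)$ and $\|u\|_\infty\le1$. Then $\mathscr T=\operatorname{diag}(2,8)$, so $\mu=2$ and $L=8$. At $x=(-6,0)$ the optimizer is $U^*=(1,0)$.

A warm start from $U_w=0$ has $\alpha_i=\frac12$ and keeps the second input at zero. In terms of the first input $t$, the residual is $(1-t)(2-t)$. The table lists the first components of the iterates, the residuals, and the Lyapunov function in the original units.

| $i$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $U_i$ | 0 | 3/8 | 3/4 | 1 | 1 |
| $y_i$ | 0 | 1/2 | 7/8 | 13/12 | 1 |
| residual | 2 | 65/64 | 5/16 | 0 | 0 |
| $LV_i$ | 3 | 69/64 | 21/64 | 1/16 | 0 |

Each entry of the last row is at most half of its predecessor, in agreement with (9).

The point $y_3$ is infeasible, which explains Remark 1. Adding $105\max\{t-1,0\}^2$ to the cost leaves it convex, continuously differentiable and unchanged on the feasible set. The first component of $U_4$ then becomes $-1$, with residual $6$, whereas the right side of (5) is $3/16$. Bounds that hold only on the feasible set are therefore not sufficient for Theorem 1.

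## References

[1] S. Richter, C. N. Jones, and M. Morari, "Real-time input-constrained MPC using fast gradient methods," in *Proc. 48th IEEE Conference on Decision and Control*, 2009, pp. 7387–7393.

[2] S. Richter, C. N. Jones, and M. Morari, "Computational complexity certification for real-time MPC with input constraints based on the fast gradient method," *IEEE Transactions on Automatic Control*, vol. 57, no. 6, pp. 1391–1403, 2012.

[3] Y. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[4] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Math. Dokl.*, vol. 27, no. 2, pp. 372–376, 1983.

[5] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM Journal on Imaging Sciences*, vol. 2, no. 1, pp. 183–202, 2009.

[6] P. Tseng, "On accelerated proximal gradient methods for convex-concave optimization," manuscript, University of Washington, 2008.

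[7] A. Chambolle and T. Pock, "An introduction to continuous optimization for imaging," *Acta Numerica*, vol. 25, pp. 161–319, 2016.

[8] L. Vandenberghe, "Accelerated proximal gradient methods," lecture notes for ECE236C, UCLA, 2022.

[9] Z. Lin, H. Li, and C. Fang, *Accelerated Optimization for Machine Learning: First-Order Algorithms*. Springer, 2020.

[10] A. d'Aspremont, D. Scieur, and A. Taylor, "Acceleration methods," *Foundations and Trends in Optimization*, vol. 5, 2021, arXiv:2101.09545.

[11] A. Beck, *First-Order Methods in Optimization*. SIAM, 2017.

[12] L. M. Briceño-Arias, "Lyapunov analysis for FISTA under strong convexity," arXiv:2506.11785, 2025.

[13] J. Liu, "A concise Lyapunov analysis of Nesterov's accelerated gradient method," arXiv:2502.17373, 2025.

[14] S. Ghadimi and G. Lan, "Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I: A generic algorithmic framework," *SIAM Journal on Optimization*, vol. 22, no. 4, pp. 1469–1492, 2012.
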